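# Finite-Sample Posterior Contraction for the Graph-Smoothed Bayesian Black-Box Shift Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian label shift estimation learns $K$ target class probabilities together with a confusion matrix that has $K(K-1)$ free entries. For the graph-smoothed estimator GS‑B³SE of Kimura (2025), posterior contraction has been studied at fixed $K$ and at a fixed interior parameter with an invertible confusion matrix. We prove a finite-sample bound for the same joint posterior that holds for all $K$, all sample sizes, all connected graphs and all true parameters. With a diffuse hyper-prior, the dimension that enters the bound is $K$ rather than $K^2$. Once each class has of order $K\log N$ labelled points, where $N$ is the total sample size, the rate is minimax up to a factor $\sqrt{\log N}$. We show that this posterior cannot avoid that factor in the worst case, and that the default hyper-prior can lose a further factor of nearly $\sqrt K$. Away from the boundary we obtain a Euclidean rate with no logarithm and no dimension factor. We also prove that a suitable graph gives consistency with fewer target points than classes.

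## 1 Introduction

Under label shift, the class frequencies change between a labelled source population and an unlabelled target population, while the distribution of the features within each class stays the same. The Black-Box Shift Estimator (BBSE) [1] recovers the target frequencies $q$ by inverting the empirical confusion matrix $C$ of a fixed classifier.

Kimura [2] proposed a Bayesian version, GS‑B³SE, with Laplacian–Gaussian priors on the log-odds of $q$ and of each column of $C$. Theorem 1 of that paper asserts that the joint posterior contracts at rate $N^{-1/2}$. This leaves two questions open.

**(i) Many classes.** The usual prior-mass argument [3] charges for all $K^2-1$ parameters, although only $K-1$ are of interest. Does the posterior for $q$ pay this price?

**(ii) Irregular parameters.** Confusion matrices have zero entries, classes disappear from the target, and sample sizes can be very unequal. What rate holds then?

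We answer both. Suppose there are $n$ labelled points per class and $n'$ target points, and let $(q_0,C_0)$ be the truth and $\sigma=1/\|C_0^{-1}\|_{1\to1}$. For an explicit choice of hyper-parameters and any connected graph with unit weights, the posterior concentrates on

$$\|q-q_0\|_1\lesssim\frac1\sigma\sqrt{K\log N\Big(\frac1{n'}+\frac{\|q_0\|_2^2}{n}\Big)}$$

as soon as $n\gtrsim K\log N/\sigma^2$. No lower bound on the entries of $q_0$ or $C_0$ is needed. The main step shows that any candidate confusion matrix can be made to fit the target distribution by a correction with $2K$ parameters, at a cost of $O(K\log N)$ in source log-likelihood.

**Contributions.**

i) We prove a contraction theorem with universal constants and no assumption on the true parameter (Theorem 1).

ii) We sharpen it to a dimension-free rate when all target classes are present (Theorem 2), and to a graph-dependent rate when the target log-odds are smooth (Theorem 3).

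iii) We give lower bounds for the polynomial part of the rate, for the logarithm and for the effect of the hyper-prior (Propositions 2–4).

## 2 Related Literature

**Point estimators.** Finite-sample bounds for BBSE and its relatives appear in [1, 4, 5]. Source terms weighted by the target probabilities, like ours, are known for such estimators; see Dussap et al. [5]. Lecestre [6] bounds the squared $\ell_1$ error of plug-in maximum likelihood by a multiple of $K\log(n'/K)/n'$ plus the largest squared Hellinger error of a class distribution. These results do not control a joint posterior, in which the target data also move $C$.

**Bayesian quantification.** The joint multinomial model is used by Datta et al. [7] and by Ziegler and Czyż [8], who prove consistency of the posterior mode at interior, full-rank parameters. Fiksel et al. [9] prove consistency, asymptotic normality and a finite-sample concentration result for a generalized posterior. To our knowledge, none of these works gives a rate for $q$ that is sharp in $K$ and in the separate sample sizes.

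**Laplacian priors.** Kirichenko and van Zanten [10] obtain contraction rates for regression and classification on large graphs. Our Theorem 3 uses the Gaussian process theory of van der Vaart and van Zanten [11].

**Positioning of this work.** The closest result is Theorem 1 of [2]. Its arXiv statement takes the radius to be a fixed multiple of $N^{-1/2}$ and does not require $n'\to\infty$. Both points need amending: the Gaussian limit leaves positive mass outside any such ball, and a bounded target sample cannot determine $q$. We read that theorem with a diverging multiple and proportional sample sizes. In that form it is a special case of our Theorem 2.

## 3 Preliminaries

**Problem Setting.** Let $K\ge2$ and let $\Delta$ be the closed probability simplex in $\mathbb R^K$. The truth consists of $q_0\in\Delta$ and a matrix $C_0$ with columns $C_{0,i}\in\Delta$. Put $r_0=C_0q_0$. We observe independent counts

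$$S_{\cdot i}\sim\mathrm{Multi}(n_i,C_{0,i})\quad(1\le i\le K),\qquad \tilde n\sim\mathrm{Multi}(n',r_0),$$

with $n_i,n'\ge1$. Their law is $P_0$, with expectation $E_0$. Write

$$N=n'+\sum_in_i,\qquad n_{\min}=\min_in_i,\qquad n_\wedge=\min(n',n_{\min}).$$

The empirical frequencies are $\hat C_{ji}=S_{ji}/n_i$ and $\hat r=\tilde n/n'$, so that BBSE is $\hat C^{-1}\hat r$.

**Norms.** Define

$$\|x\|_S^2=\sum_i\frac{x_i^2}{n_i},\qquad \sigma=\min_{\|x\|_1=1}\|C_0x\|_1\in[0,1],\qquad D(C)=\sup_{x\ne0}\frac{\|(C-C_0)x\|_1}{\|x\|_S}.$$

For each sign vector $w$, duality gives $\sum_in_i\{w^\top(C_i-C_{0,i})\}^2\le D(C)^2$. Averaging over $w$, and separately taking $x$ to be a coordinate vector, gives

$$\max\{\|C-C_0\|_F,\ \|C-C_0\|_{1\to1}\}\le D(C)/\sqrt{n_{\min}}.\tag{1}$$

Inequalities between vectors or matrices are entrywise. Unless stated otherwise, $c$ denotes a universal positive constant whose value may change between occurrences.

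## 4 Methodology

We study the hierarchy of [2]. Let $L$ be the Laplacian of a connected graph on the labels with weights in $[0,1]$, and let $\lambda_2$ be its smallest positive eigenvalue. The prior has two independent blocks:

$$\tau_q\sim\mathrm{Gamma}(a_q,b_q),\qquad\theta\mid\tau_q\sim\mathcal N(0,(\tau_qL)^\dagger),\qquad q=\mathrm{softmax}(\theta),$$

$$\tau_C\sim\mathrm{Gamma}(a_C,b_C),\qquad\phi_i\mid\tau_C\overset{\rm iid}\sim\mathcal N(0,(\tau_CL)^\dagger),\qquad C_i=\mathrm{softmax}(\phi_i).$$

Here $b_q$ and $b_C$ are rate parameters. Integrating out $\tau_C$ shows that $\Phi=(\phi_1,\dots,\phi_K)$ has density $\pi\propto g^{-\nu}$ on the matrices with centred columns, where

$$g(\Phi)^2=2b_C+\|\Phi\|_L^2,\qquad\|\Phi\|_L^2=\sum_i\phi_i^\top L\phi_i,\qquad\nu=2a_C+K(K-1).$$

Let $\ell(\Phi)=\sum_{i,j}S_{ji}\log C_{ji}$. The *source posterior* $\Pi_S$ is the law of $\Phi$ given the source counts alone. Its density is $p\propto\pi e^{\ell}$. We write $\bar P=E_0\Pi_S$, with expectation $\bar E$. If $\Pi_q$ is the prior of $q$, the full posterior is

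$$\Pi(dq,dC\mid\text{data})=Z^{-1}F(Cq)\,\Pi_q(dq)\,\Pi_S(dC),\qquad F(r)=e^{-n'\mathrm{KL}(\hat r\|r)}\le1,\tag{2}$$

where $Z$ is the normalizing constant.

The graph and the hyper-parameters enter our bounds through

$$\kappa=\nu\sqrt{\operatorname{tr}L/b_C},\qquad M=\max\{N,\lambda_2^{-1},a_q^{\pm1},b_q^{\pm1},a_C^{\pm1},b_C^{\pm1}\},\qquad\Lambda=\log M,$$

$$\Gamma=\nu\log\big(1+\kappa\Lambda/\sqrt\nu\big),\qquad A=(K+a_q)\Lambda+\Gamma.$$

Call the hyper-prior *diffuse* if $a_q,a_C\le K$ and $\kappa\le1$. In that case $A\le4K\Lambda$. An example is

$$a_q=b_q=a_C=1,\qquad b_C=K^4\operatorname{tr}L.\tag{3}$$

This differs from the choice in the experiments of [2] only in $b_C$, which is $1$ there. For any fixed $K$, graph and hyper-parameters, $A=(K+a_q)\log N+O(\log\log N)$.

**Relationship to Existing Work.** The proofs borrow three ideas.

- Lower bounds on $Z$ are the standard route to contraction [3].
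- Translating a parameter under the prior is a tool of semiparametric Bayesian theory, where bias caused by a nuisance prior is also known [12]. We use it to extend the sub-Gaussian property of Dirichlet laws [13] to $\Pi_S$.
- The correction in Lemma 3 has the form of empirical likelihood weights [14]. Its likelihood ratio is controlled as for reverse information projections [15].

## 5 Theory

All proofs are in Appendix A. We begin with the source posterior.

**Lemma 1.** For $x\in\mathbb R^K$, $\|w\|_\infty\le1$ and $\lambda\ge0$,

$$\bar E\,e^{\lambda w^\top(C_0-C)x}\le e^{\lambda^2\|x\|_S^2}\Big(1+\frac{\kappa\lambda\|x\|_S}{\nu\sqrt{n_{\min}}}\Big)^{\nu}.\tag{4}$$

For $t\ge1$, $\bar P\big(D(C)>c\sqrt{K+\Gamma+t}\big)\le e^{-t}$. If $n_{\min}\ge\kappa^2$, the term $\Gamma$ may be omitted.

The next lemma is a support condition that remains valid on the boundary.

**Lemma 2.** (i) For every $q^*\in\Delta$, $\Pi_q(q\ge e^{-4/N}q^*)\ge e^{-c(K+a_q)\Lambda}$.

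(ii) For all source counts, $\Pi_S(\max_{i,j}|\Phi_{ji}|\le M^c)\ge M^{-c}$.

We now state the correction step. Let $i_*$ maximize $q_{0i}/n_i$, let $\rho$ be the maximum, and put

$$\omega_i=\frac{q_{0i}}{n_i\rho}\in[0,1],\qquad f_i(z)=1+\omega_i(z-1).$$

**Lemma 3.** Let $t\ge1$. With $P_0$-probability at least $1-e^{-t}$, the following holds for all $\Phi$ simultaneously. There are $z\in[N^{-1},N^3]^K$, $q'\in\Delta$ and a confusion matrix $C'$ with log-odds $\Phi'$ such that

- (a) $C'_{ji}\propto C_{ji}/f_i(z_j)$ within each column $i\ne i_*$, and $\|\phi'_{i_*}\|_\infty\le4\Lambda$;
- (b) $C'q'\ge e^{-2/N}r_0$;
- (c) $\ell(\Phi')\ge\ell(\Phi)-cK\Lambda-t$.

The correction is described by $z$ and one column. This is why the next bound does not charge for every entry of $C$.

**Proposition 1.** For $t\ge1$, with $P_0$-probability at least $1-2e^{-t}$, we have $F(r_0)\ge e^{-K\Lambda-t}$ and $Z\ge e^{-c(A+t)}$.

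Together with Lemma 1, this gives the main result.

**Theorem 1 (Uniform contraction).** There is a universal constant $c_0$ such that the following holds for all $K$, graphs, hyper-parameters, sample sizes and $(q_0,C_0)$ as above. For $t\ge1$ put $\alpha=c_0\sqrt{A+t}$. Then

$$E_0\,\Pi\Big(D(C)\le\alpha\ \text{ and }\ \|Cq-r_0\|_1\le\alpha/\sqrt{n'}\ \Big|\ \text{data}\Big)\ge1-4e^{-t}.$$

On this event,

$$\|C_0(q-q_0)\|_1\le\alpha\big(n'^{-1/2}+\|q\|_S\big).\tag{5}$$

The theorem allows singular $C_0$. In that case (5) controls the identifiable quantity $C_0q$.

**Corollary 1.** Let $\sigma>0$. On the event of Theorem 1, $\|q-q_0\|_1+\|C-C_0\|_F\le3\alpha/(\sigma\sqrt{n_\wedge})$. If also $n_{\min}\ge4\alpha^2/\sigma^2$, then

$$\|q-q_0\|_1\le\frac{2\alpha}{\sigma}\big(n'^{-1/2}+\|q_0\|_S\big).\tag{6}$$

When every target class is present, the logarithm disappears beyond an explicit sample size. The matrix $C_0$ may still have zero entries. Put $q_{\min}=\min_iq_{0i}$ and $\kappa_q=(2a_q+K-1)\sqrt{\operatorname{tr}L/b_q}$.

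**Theorem 2 (Dimension-free contraction).** There is a universal $c$ such that the following holds. Let $t\ge1$, $\sigma q_{\min}>0$, $n_{\min}\ge\kappa^2$ and $n_\wedge\ge c(A+t)(1+\kappa_q)^2/(\sigma q_{\min})^2$. Then

$$E_0\,\Pi\Big(\|C_0(q-q_0)\|_2^2\le ct\Big(\frac1{n'}+\sum_i\frac{q_{0i}^2}{n_i}\Big)\ \text{ and }\ D(C)^2\le c(K+t)\ \Big|\ \text{data}\Big)\ge1-ce^{-t}.$$

For a fixed model and truth, the sample-size conditions hold eventually if $n_\wedge/\log N\to\infty$. By (1), proportional sample sizes then give the $N^{-1/2}$ rate of [2].

The next result quantifies the benefit of the graph. Here $\tau_q$ is fixed, an option also considered in [2]. Let $\theta_0$ be the centred log-odds of $q_0$, and define

$$\varphi(\epsilon)=\inf\{\tau_qh^\top Lh:\ h^\top\mathbf 1=0,\ \|h-\theta_0\|_\infty<\epsilon\}-\log\Pi_q(\|\theta\|_\infty<\epsilon).$$

**Theorem 3 (Graph-dependent contraction).** For each $B\ge1$ there is a constant $c_B$ such that the following holds. Suppose $\tau_q$ is fixed, $\|\theta_0\|_\infty\le B$ and $\sigma\ge1/B$. Let $t\ge1$ and $0<\epsilon\le1$ satisfy

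$$\max\{1,\varphi(\epsilon)\}\le n'\epsilon^2\le K,\qquad n_{\min}\ge\max\{\kappa^2,\ n'/K,\ c_BtK\}.$$

Then $E_0\,\Pi\big(\|q-q_0\|_1>c_B\sqrt t\,(\epsilon+n_{\min}^{-1/2})\mid\text{data}\big)\le c_B/t$.

**Remarks.**

i) **Connectivity.** Let $\theta_0^\top L\theta_0\le R$ and $\Omega=\max_iL^\dagger_{ii}\le1/\lambda_2$. For $\tau_q=4\Omega\log(2K)/\epsilon^2$, a Gaussian union bound gives $\varphi(\epsilon)\le\tau_qR+1$. So $\varphi(\epsilon)\le n'\epsilon^2$ holds with $\epsilon\asymp(R\,\Omega\log(2K)/n')^{1/4}+n'^{-1/2}$.

ii) **Ordered labels.** Take the unit-weight path, $\theta_0^\top L\theta_0\le1/K$ and $\tau_q=Kn'^{1/3}$. The prior is a centred Gaussian random walk. The Brownian bound $\Pr(\sup_{[0,T]}|W|<x)\ge\frac12e^{-\pi^2T/(8x^2)}$ gives $\varphi(\epsilon)\le n'^{1/3}+cn'^{-1/3}\epsilon^{-2}+1$. Suppose $\kappa\le1$, $\sigma$ is bounded below, $n_{\min}/K\to\infty$ and $1\ll n'\le K^{3/2}$. Then the rate is $n'^{-1/3}$. In particular, the posterior is consistent even when $n'\ll K$.

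Finally, we give three lower bounds. The first is a standard Assouad argument. It shows that (6), with a diffuse hyper-prior, is minimax up to $\sqrt\Lambda$.

**Proposition 2.** Let $K$ be a multiple of $3$, $n_i=n$ and $0<\sigma_0\le1/3$, and let $1\le k\le K/3$ be an integer. Every estimator $\hat q$ satisfies

$$\sup_{\sigma\ge\sigma_0,\ \|q_0\|_2^2\le1/k}E_0\|\hat q-q_0\|_1\ge c\min\Big\{1,\ \frac1{\sigma_0}\sqrt{K\Big(\frac1{n'}+\frac1{kn}\Big)}\Big\}.$$

The remaining logarithm is a property of the posterior itself.

**Proposition 3.** Fix a multiple $K$ of $4$, any connected graph and any hyper-parameters. Let $n'=n_i=n\to\infty$. There are a fixed $C_0$ with $\sigma=1/5$ and a sequence $q_0=q_0^{(n)}$ such that

$$E_0\,\Pi\Big(\|q-q_0\|_1\le\tfrac1{23}\sqrt{K\log n/n}\ \Big|\ \text{data}\Big)\to0.$$

Thus, for equal sample sizes and $a_q\le K$, the worst-case rate over $\{\sigma\ge1/5\}$ as $n\to\infty$ is $\sqrt{K\log n/n}$, up to universal constants.

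When $K$ grows, the term $\Gamma$ cannot be dropped either.

**Proposition 4.** Let $K\to\infty$ along connected regular graphs with unit weights. Take $a_q=b_q=a_C=b_C=1$, $n_i=n=\lceil K\log^2K\rceil$, $n'=Kn$ and $q_0$ uniform. There are matrices $C_0$ with positive entries and $\sigma\ge1/3$ such that

$$E_0\,\Pi\big(\|q-q_0\|_1\le c/\log^2K\mid\text{data}\big)\to0.$$

In the same setting, the choice (3) gives the rate $(K\log K)^{-1/2}$ by Corollary 1.

## 6 Conclusion

The GS‑B³SE posterior satisfies a finite-sample contraction bound on the whole parameter space. With a diffuse hyper-prior, estimating the confusion matrix jointly costs at most $\sqrt\Lambda$ relative to the minimax rate, under the sample-size condition of Corollary 1. The two uses of the graph behave differently: smoothing $q$ can improve the rate, while smoothing $C$ at the default strength can bias $q$ substantially.

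**Limitations and future work.** i) The local bound (6) needs about $K\Lambda/\sigma^2$ labelled points per class, although (5) holds without this condition. ii) Theorem 3 uses a tuned $\tau_q$ and improves only the target term. iii) The results concern the exact posterior, and we do not study the cost of sampling from it.

## References

[1] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[2] M. Kimura. Graph-smoothed Bayesian black-box shift estimator and its information geometry. NeurIPS, 2025. arXiv:2505.16251.

[3] S. Ghosal, J. K. Ghosh, A. van der Vaart. Convergence rates of posterior distributions. Ann. Statist., 2000.

[4] K. Azizzadenesheli, A. Liu, F. Yang, A. Anandkumar. Regularized learning for domain adaptation under label shifts. ICLR, 2019.

[5] B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. ECML PKDD, 2023.

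[6] A. Lecestre. Non-asymptotic analysis of label shift quantification: robustness and calibration. arXiv:2502.03174, revised 2026.

[7] A. Datta, J. Fiksel, A. Amouzou, S. Zeger. Regularized Bayesian transfer learning for population-level etiological distributions. Biostatistics, 2021.

[8] A. Ziegler, P. Czyż. Bayesian quantification with black-box estimators. TMLR, 2024.

[9] J. Fiksel, A. Datta, A. Amouzou, S. Zeger. Generalized Bayes quantification learning under dataset shift. JASA, 2022.

[10] A. Kirichenko, H. van Zanten. Estimating a smooth function on a large graph by Bayesian Laplacian regularisation. Electron. J. Stat., 2017.

[11] A. van der Vaart, H. van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. Ann. Statist., 2008.

[12] I. Castillo, J. Rousseau. A Bernstein–von Mises theorem for smooth functionals in semiparametric models. Ann. Statist., 2015.

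[13] O. Marchal, J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. Electron. Commun. Probab., 2017.

[14] A. Owen. Empirical likelihood ratio confidence intervals for a single functional. Biometrika, 1988.

[15] P. Grünwald, R. de Heide, W. Koolen. Safe testing. JRSS B, 2024.

## Appendix A: Proofs

We first record some facts about translations $\Phi\mapsto\Phi+V$ with $V=(v_1,\dots,v_K)$. Columns are understood modulo constants, which affect neither the softmax nor $\|\cdot\|_L$. Changing a log-odds vector by at most $\eta$ in each entry changes each probability by a factor in $[e^{-2\eta},e^{2\eta}]$, and changes the probability vector by at most $\eta$ in $\ell_1$.

Translation invariance of Lebesgue measure and Markov's inequality give

$$\int\frac{p(\Phi+V)}{p(\Phi)}\,d\Pi_S=1,\qquad\Pi_S\big(p(\Phi+V)\ge e^xp(\Phi)\big)\le e^{-x}.\tag{7}$$

By Hoeffding's lemma,

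$$\ell(\Phi+V)-\ell(\Phi)=\sum_in_i\big(v_i^\top\hat C_i-\log C_i^\top e^{v_i}\big)\ge\sum_in_i\big(v_i^\top(\hat C_i-C_i)-\tfrac12\|v_i\|_\infty^2\big).\tag{8}$$

Put $|V|^2=\sum_i\|v_i\|_\infty^2$. Since $g(\Phi+V)\le g(\Phi)+\|V\|_L$ and $v^\top Lv\le2\operatorname{tr}L\,\|v\|_\infty^2$,

$$\pi(\Phi+V)/\pi(\Phi)\ge(1+\kappa|V|/\nu)^{-\nu}.\tag{9}$$

### Proof of Lemma 1

Insert (8) and (9) into (7) with $v_i=\lambda x_iw/n_i$. Then $\sum_in_i\|v_i\|_\infty^2\le\lambda^2\|x\|_S^2$ and $|V|\le\lambda\|x\|_S/\sqrt{n_{\min}}$. For all source counts we obtain

$$\int e^{\lambda w^\top(\hat C-C)x}\,d\Pi_S\le e^{\lambda^2\|x\|_S^2/2}\Big(1+\frac{\kappa\lambda\|x\|_S}{\nu\sqrt{n_{\min}}}\Big)^\nu.$$

Hoeffding's lemma also gives $E_0e^{\lambda w^\top(C_0-\hat C)x}\le e^{\lambda^2\|x\|_S^2/2}$. This proves (4).

The unit sphere of $\|\cdot\|_S$ has a $\frac12$-net with at most $5^K$ points. The quantity $D(C)$ is at most twice the maximum of $w^\top(C_0-C)x$ over this net and $w\in\{\pm1\}^K$. Hence

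$$\bar P(D(C)>4\lambda)\le10^Ke^{-\lambda^2}\Big(1+\frac{\kappa\lambda}{\nu\sqrt{n_{\min}}}\Big)^\nu.$$

If $n_{\min}\ge\kappa^2$, the last factor is at most $e^\lambda$. In general it is at most $e^{\Gamma+\lambda^2/2}$, because $1+\kappa\lambda/\nu\le(1+\kappa/\sqrt\nu)\max(1,\lambda/\sqrt\nu)$ and $\log y\le y^2/2$. Take $\lambda$ to be a large multiple of $\sqrt{K+t}$ or $\sqrt{K+\Gamma+t}$, respectively. ∎

### Proof of Lemma 2

(i) The vector $(1-1/N)q^*+\mathbf 1/(NK)$ is at least $e^{-2/N}q^*$, and its log-odds $\theta^\circ$ satisfy $\|\theta^\circ\|_\infty\le2\Lambda$. The required event contains the ball $\|\theta-\theta^\circ\|_2\le1/N$, whose volume is at least $(NK)^{-K}$. With $d=K-1$ and $G\sim\mathrm{Gamma}(a_q,1)$, the density of $\theta$ is

$$E[G^{d/2}]\,\frac{(\det^*L)^{1/2}}{(2\pi b_q)^{d/2}}\Big(1+\frac{\theta^\top L\theta}{2b_q}\Big)^{-a_q-d/2},$$

where $\det^*L\ge\lambda_2^d$ is the product of the positive eigenvalues. Jensen's and Hölder's inequalities give $E[G^{d/2}]\ge(EG^{1/2})^d\ge(a_q/\sqrt{a_q+1})^d$. So the density is at least $M^{-c(K+a_q)}$ on the ball.

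(ii) Let $\Phi^\circ$ be the log-odds of $(1-1/N)\hat C+\mathbf 1\mathbf 1^\top/(NK)$. Then $\ell(\Phi^\circ)\ge\sup\ell-2$ and $R:=2\nu g(\Phi^\circ)\le M^c$. Use polar coordinates $\Phi=\Phi^\circ+sU$ with $\|U\|_L=1$. Since $\ell$ is concave,

$$\ell(\Phi^\circ+sU)\ge\ell(\Phi^\circ+s'U)-2\qquad(0\le s\le s').$$

Also $|g(\Phi^\circ+sU)-s|\le g(\Phi^\circ)$. So for $s\ge R$, the radial prior weight $s^{K(K-1)-1}g^{-\nu}$ is within a factor $e$ of $s^{-1-2a_C}$. Integrating along each ray gives

$$\Pi_S(s>2R)\le\frac{e^4}{4^{a_C}-1}\,\Pi_S(R\le s\le2R).$$

Thus $\Pi_S(s\le2R)\ge(1+e^4M)^{-1}$. On this event, $\max|\Phi_{ji}|\le\|\Phi\|_L/\sqrt{\lambda_2}\le M^c$. ∎

### Proof of Lemma 3

*Construction.* Since $\sum_iq_{0i}=1$, we have $1/N\le\rho\le1$ and $q_{0i_*}\ge1/N$. For each row $j$, the function

$$s_j(z)=\sum_i\frac{q_{0i}C_{ji}}{f_i(z)}$$

is continuous and strictly decreasing on $(0,\infty)$. It satisfies $s_j(z)\le N/z$, because $f_i(z)\ge\omega_iz$. Let $z_j$ minimize $|s_j(z)-r_{0j}|$ over $[N^{-1},N^3]$. Write $s_j=s_j(z_j)$ and $\mu_j=(r_{0j}-s_j)_+$. There are three cases:

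1. $s_j=r_{0j}$;
2. $s_j<r_{0j}$ and $z_j=1/N$;
3. $r_{0j}<s_j\le N^{-2}$ and $z_j=N^3$.

Define

$$Y_{ji}=\frac{C_{ji}}{f_i(z_j)}+\mathbf 1\{i=i_*\}\Big(\frac{\mu_j}{q_{0i_*}}+\frac1{N^2}\Big),\qquad y_i=\sum_jY_{ji},\qquad C'_{ji}=\frac{Y_{ji}}{y_i},\qquad q_i'\propto q_{0i}y_i.$$

Column $i_*$ of $Y$ has entries in $[N^{-2},3N]$, which gives (a). In all three cases $r_{0j}\le(Yq_0)_j\le r_{0j}+2N^{-2}$. Since $C'q'=Yq_0/(\mathbf 1^\top Yq_0)$, (b) follows.

*Cost in likelihood.* Using $\log y_i\le y_i-1$ and $\sum_jC_{ji}=1$,

$$\ell(\Phi)-\ell(\Phi')\le\sum_{i,j}S_{ji}\log f_i(z_j)+\sum_{i,j}n_i(Y_{ji}-C_{ji}).$$

Because $n_i\omega_i=q_{0i}/\rho$, each row satisfies

$$\sum_in_i(Y_{ji}-C_{ji})=\frac{(1-z_j)s_j+\mu_j}\rho+\frac{n_{i_*}}{N^2}\le\frac{(1-z_j)r_{0j}}\rho+\frac{\mu_j}{N\rho}+\frac1N.$$

The inequality is checked directly in each of the three cases. As $\sum_j\mu_j\le1$, we conclude that $\ell(\Phi)-\ell(\Phi')\le W(z)+2$, where

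$$W(z)=\sum_{i,j}S_{ji}\log f_i(z_j)-\rho^{-1}r_0^\top(z-\mathbf 1).$$

*Uniform control.* The function $W$ does not involve $\Phi$. For fixed $z$, the inequality $1+x\le e^x$ gives

$$E_0e^{W(z)}=e^{-r_0^\top(z-\mathbf 1)/\rho}\prod_i\big(1+\omega_iC_{0,i}^\top(z-\mathbf 1)\big)^{n_i}\le1.$$

On $[N^{-1},N^3]^K$, the derivative of $W$ in each $\log z_j$ is at most $N+N^4$ in absolute value. So a deterministic grid of at most $N^{cK}$ points approximates $\sup W$ to within $1$. By Markov's inequality and a union bound, $\sup W\le cK\Lambda+t$ with probability at least $1-e^{-t}$. This proves (c). ∎

### Proof of Proposition 1

Each value of $\hat r$ has probability at most $e^{-n'\mathrm{KL}(\hat r\|r_0)}$, and there are at most $N^K$ values. So $E_0[1/F(r_0)]\le N^K$, and the first claim fails with probability at most $e^{-t}$. Work on the event where this claim and Lemma 3 both hold.

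Let $\mathcal A$ be the set in Lemma 2(ii), and let $\Phi\in\mathcal A$. The translation $\Phi'-\Phi$ has entries $-\log f_i(z_j)$ in the columns $i\ne i_*$, and its remaining column has entries bounded by $M^c$. Round that column and the numbers $\log z_j$ to a grid of mesh $1/N$. The resulting translation $V$ lies in a set $\mathcal V$ that does not depend on $\Phi$ and has at most $e^{cK\Lambda}$ elements.

The function $\log f_i$ is $1$-Lipschitz in $\log z$. Hence the confusion matrix $C''$ of $\Phi+V$ satisfies $C''\ge e^{-2/N}C'$, and

$$\ell(\Phi+V)\ge\ell(\Phi)-cK\Lambda-t,\qquad C''q'\ge e^{-4/N}r_0.$$

For the prior, let $\Phi^-$ be $\Phi$ with column $i_*$ set to zero, so that $\pi(\Phi^-)\ge\pi(\Phi)$. By Lemma 3(a), $\Phi+V=\Phi^-+V'$ with $|V'|\le5\sqrt K\Lambda\le5\sqrt\nu\Lambda$. Then (9) gives $\pi(\Phi+V)\ge e^{-5\Gamma}\pi(\Phi)$.

Put $H(\Phi)=\int F(Cq)\,\Pi_q(dq)$. Lemma 2(i) with $q^*=q'$ gives $H(\Phi+V)\ge e^{-8-c(K+a_q)\Lambda}F(r_0)$. Combining the three bounds,

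$$\sum_{V\in\mathcal V}p(\Phi+V)H(\Phi+V)\ge e^{-c(A+t)}p(\Phi)\,\mathbf 1_{\mathcal A}(\Phi).$$

Each term on the left has Lebesgue integral $Z$. Therefore $Z\ge e^{-c(A+t)}\Pi_S(\mathcal A)/\#\mathcal V$, and Lemma 2(ii) completes the proof. ∎

### Proof of Theorem 1 and Corollary 1

Work on the event of Proposition 1, where $Z\ge e^{-x}$ with $x=c(A+t)$. By (2),

$$\Pi\big(n'\mathrm{KL}(\hat r\|Cq)>x+t\mid\text{data}\big)\le e^{-t},\qquad\Pi(D(C)>\alpha\mid\text{data})\le e^x\,\Pi_S(D(C)>\alpha).$$

For large $c_0$, Lemma 1 bounds the expectation of the last expression by $e^{-t}$. We also have $n'\mathrm{KL}(\hat r\|r_0)\le K\Lambda+t$. Two applications of Pinsker's inequality give $\|Cq-r_0\|_1\le\alpha/\sqrt{n'}$ outside the first exceptional set. This proves the probability bound.

Inequality (5) follows from $C_0(q-q_0)=(Cq-r_0)-(C-C_0)q$. The first claim of the corollary follows from (1), (5) and $\|q\|_S\le n_{\min}^{-1/2}$. For (6), insert $\|q\|_S\le\|q_0\|_S+\|q-q_0\|_1/\sqrt{n_{\min}}$ into (5) and move the last term to the left. ∎

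### Proof of Theorem 2

We compare the posterior of $(r,C)=(Cq,C)$ with $\mu=\mathrm{Dirichlet}(\tilde n+\mathbf 1)\otimes\Pi_S$. Put $\bar\mu=E_0\mu$.

*The reference measure.* In log-odds coordinates, the Dirichlet factor has density proportional to $\prod_jr_j^{\tilde n_j+1}$. So (7) and (8) apply to it with a flat prior and counts $\tilde n+\mathbf 1$. The frequencies of these counts are within $2K/n'$ of $\hat r$ in $\ell_1$. Since $q_{\min}\le1/K$, the hypothesis gives $n'\ge K^2$. As in Lemma 1, we obtain

$$\int e^{\lambda w^\top(r-r_0)}\,d\bar\mu\le\exp\big(\lambda^2/n'+2\lambda/\sqrt{n'}\big)\qquad(\|w\|_\infty\le1,\ \lambda\ge0).\tag{10}$$

Let $\delta=c_1\sqrt{(A+t)/n_\wedge}$ with $c_1$ a large universal constant, and let

$$G=\{\|r-r_0\|_1\le\delta,\ \|C-C_0\|_{1\to1}\le\delta\}.$$

Theorem 1 and (1) give $E_0\Pi(G^c\mid\text{data})\le4e^{-t}$. Lemma 1 and (10), with a union bound over sign vectors, give $\bar\mu(G^c)\le2e^{-t}$. By the hypothesis we may assume $\delta\le\sigma q_{\min}/\{20(1+\kappa_q)\}$.

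*Comparison on $G$.* On $G$ we have $\|C^{-1}\|_{1\to1}\le2/\sigma$. So $q=C^{-1}r$ satisfies $\|q-q_0\|_1\le4\delta/\sigma\le q_{\min}/5$ and lies in the open simplex. The map $q\mapsto Cq$ has Jacobian $|\det C|$ on the hyperplane $\mathbf 1^\top q=1$. Thus the posterior density with respect to $\mu$ on $G$ is proportional to

$$h=\frac{(2b_q+\theta^\top L\theta)^{-a_q-(K-1)/2}}{|\det C|\prod_iq_i}.$$

We have $\sum_i|\log(q_i/q_{0i})|\le8\delta/(\sigma q_{\min})$. As in (9), the logarithm of the numerator is $\kappa_q$-Lipschitz in $\log q$ for the supremum norm. The eigenvalues of $C_0^{-1}C$ are within $\delta/\sigma$ of $1$, so $\big|\log|\det C_0^{-1}C|\big|\le2K\delta/\sigma$. Hence $\log h$ stays within $1/2$ of its value at the truth.

It follows that $\Pi(E\cap G\mid\text{data})\le e\,\mu(E)/\mu(G)$ for every event $E$. Since $P_0(\mu(G)<1/2)\le4e^{-t}$,

$$E_0\Pi(E\mid\text{data})\le2e\,\bar\mu(E)+8e^{-t}.\tag{11}$$

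Together with Lemma 1, this gives the bound on $D(C)$.

*The Euclidean bound.* Put $\xi=r-Cq_0$ and $v=1/n'+\|q_0\|_S^2$. Under $\bar\mu$, $r$ and $C$ are independent. So (4) and (10) bound the moment generating function of $w^\top\xi$ by $\exp(\lambda^2v+3\lambda\sqrt v)$, and $\bar\mu(|w^\top\xi|>5\sqrt{tv})\le2e^{-t}$.

For a uniform random sign vector $w$ and fixed $\xi$, the Paley–Zygmund inequality gives $\Pr(|w^\top\xi|\ge\|\xi\|_2/2)\ge3/16$. By Fubini's theorem, $\bar\mu(\|\xi\|_2>10\sqrt{tv})\le11e^{-t}$. On $G$ we have $\xi=C(q-q_0)$, so

$$\|C_0(q-q_0)\|_2\le\|\xi\|_2+\delta\|q-q_0\|_1\le\big(1+2\sqrt K\delta/\sigma\big)\|\xi\|_2\le2\|\xi\|_2.$$

Now apply (11). ∎

### Proof of Theorem 3

Constants in this proof may depend on $B$. We use two published results, stated here for our setting.

- **[3, Lemma 8.1].** Let $\mu$ be a probability measure on vectors $r$ with $\mathrm{KL}(r_0\|r)\le\eta^2$ and $\sum_jr_{0j}\log^2(r_{0j}/r_j)\le\eta^2$. Then $P_0\big(\int F(r)/F(r_0)\,d\mu\le e^{-2n'\eta^2}\big)\le1/(n'\eta^2)$.
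- **[11, Theorem 2.1].** If $\max\{1,\varphi(\epsilon)\}\le n'\epsilon^2$, then $\Pi_q(\|\theta-\theta_0\|_\infty<2\epsilon)\ge e^{-n'\epsilon^2}$. Moreover, for each $H>1$, some set of prior probability at least $1-e^{-Hn'\epsilon^2}$ is covered by at most $e^{6Hn'\epsilon^2}$ supremum-norm balls of radius $3\epsilon$.

Put $\bar\epsilon^2=t(\epsilon^2+1/n_{\min})$, so that $t\le n'\bar\epsilon^2\le2tK$. All $q_{0i}$ are of order $1/K$, so $\|q_0\|_S^2\le c/(Kn_{\min})$. Each row of $C_0$ has an entry at least $\sigma$, because the columns of $C_0^{-1}$ have $\ell_1$ norm at most $1/\sigma$. Hence $r_{0j}\ge c/K$.

*Denominator.* Apply (4) with $\pm w$ and $\lambda=1/\|q_0\|_S$, and average over sign vectors. This gives $\bar E\|(C-C_0)q_0\|_2^2\le c\|q_0\|_S^2$. So, except with probability $c/t$, the set

$$\{\|(C-C_0)q_0\|_2^2\le t/(Kn_{\min})\}$$

has $\Pi_S$-mass at least $1/2$. On this set $(Cq_0)_j/r_{0j}\in[1/2,3/2]$, if $c_B$ is large.

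If also $\|\theta-\theta_0\|_\infty<2\epsilon$, then $(Cq)_j/(Cq_0)_j\in[e^{-4\epsilon},e^{4\epsilon}]$. The ratios $(Cq)_j/r_{0j}$ are then bounded above and below. So both quantities in the first quoted result are at most $c\sum_j((Cq)_j-r_{0j})^2/r_{0j}\le c\bar\epsilon^2$. Applying that result conditionally on the source counts gives $Z/F(r_0)\ge e^{-c_1n'\bar\epsilon^2}$, except with probability $c/t$.

*Reduction to a finite cover.* For any set $E$, independence of the two samples gives

$$E_0\int_E\frac{F(Cq)}{F(r_0)}\,d\Pi_q\,d\Pi_S\le(\Pi_q\otimes\bar P)(E).$$

We may therefore discard sets of $\Pi_q\otimes\bar P$-mass at most $e^{-(c_1+1)n'\bar\epsilon^2}$. By Lemma 1 and the second quoted result, we may assume that $D(C)\le c_2\sqrt{tK}$ and that $\theta$ lies in one of $e^{c_2n'\bar\epsilon^2}$ fixed balls of radius $3\epsilon$.

*Tests.* In each ball containing a point with $\|q-q_0\|_1>c_B\bar\epsilon$, choose such a point $q^k$, and put $d_k=\|q^k-q_0\|_1$. For $q$ in that ball and $c_B$ large,

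$$\|Cq-C_0q^k\|_1\le6\epsilon+c_2\sqrt{tK}\big(\|q_0\|_S+d_k/\sqrt{n_{\min}}\big)\le\sigma d_k/2.$$

With $w_k=\operatorname{sign}(C_0q^k-r_0)$, it follows that $w_k^\top(Cq-r_0)\ge\sigma d_k/2$. By Hoeffding's inequality, the test that rejects when $w_k^\top(\hat r-r_0)>\sigma d_k/4$ has both error probabilities at most $e^{-n'\sigma^2d_k^2/32}$.

For large $c_B$, the probability that any test rejects is at most $e^{-t}$. On the complementary event, the integral of $F(Cq)/F(r_0)$ over the remaining parameters with $\|q-q_0\|_1>c_B\bar\epsilon$ has expectation at most $e^{-(c_1+1)n'\bar\epsilon^2}$. Dividing by the lower bound on $Z/F(r_0)$ proves the theorem. ∎

### Proof of Proposition 2

Let $m=K/3$, $0<\delta\le1/2$ and $s\in\{\pm1\}^m$. Arrange $2m$ classes in pairs. Pair $b$ has target masses $(1\pm\delta s_b)/(4m)$ and confusion block

$$\frac12\begin{pmatrix}1+\sigma_0&1-\sigma_0\\1-\sigma_0&1+\sigma_0\end{pmatrix}.$$

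Give $k$ further classes mass $1/(2k)$ each and columns $(e_i+u)/2$, where $u$ is a probability vector on the paired labels. The remaining classes have mass zero and columns $e_i$. Then $\|q_0\|_2^2\le1/k$.

We use two choices of $u$.

- If $u$ is uniform, the source law does not depend on $s$. Flipping one sign costs at most $cn'\sigma_0^2\delta^2/m$ in Kullback–Leibler divergence.
- If $u$ has entries $(1\mp2\sigma_0\delta s_b)/(2m)$, the target law does not depend on $s$. Flipping one sign costs at most $ckn\sigma_0^2\delta^2/m$.

In both cases $C_0^{-1}u$ is a probability vector, so $\|C_0^{-1}\|_{1\to1}\le\max(3,1/\sigma_0)=1/\sigma_0$. Each flip moves $q_0$ by $\delta/m$ in $\ell_1$. By Assouad's lemma, the risk is at least $c\delta$ whenever the divergences are at most $1$. Choosing the largest admissible $\delta$ in each family proves the claim. ∎

### Proof of Proposition 3

Implicit constants here depend on the fixed model. Let $m=K/4$, index the labels by $(b,k)$ with $b\le m$ and $k\le4$, and put $h=\sqrt{\log n/(8mn)}$. Let $C_0$ be block diagonal. The blocks of $C_0$ and $q_0$ are

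$$\frac12\begin{pmatrix}1&1&1&0\\1&0&0&0\\0&1&0&1\\0&0&1&1\end{pmatrix}\qquad\text{and}\qquad\Big(\frac1m-2h,\ h,\ h,\ 0\Big).$$

The columns of the inverse block have $\ell_1$ norms $3,5,3,3$, so $\sigma=1/5$. Each block of $r_0$ is $(\frac1{2m},\frac1{2m}-h,\frac h2,\frac h2)$. Since $mh/4\ge\frac1{23}\sqrt{K\log n/n}$, it suffices to treat the set $\{\|q-q_0\|_1\le mh/4\}$.

*Localizing $C$.* Let $\mathcal C(x)$ be the set where $|C_{ji}-C_{0,ji}|\le\sqrt{x/n}$ for all entries, and $C_{ji}\le x/n$ whenever $C_{0,ji}=0$. At a zero of $C_0$ we have $S_{ji}=0$. Translating that entry by $-1$, and using (7), (9) and the equality in (8), gives $\bar Ee^{nC_{ji}/2}\le e^\kappa$. Together with (4), this yields $\bar P(\mathcal C(x)^c)=O(e^{-cx})$.

Put $x_0=\log\log n$. With probability tending to one, $\Pi_S(\mathcal C(x_0))\ge1/2$ and $|\hat r_j-r_{0j}|\le\sqrt{x_0r_{0j}/n}$ for all $j$. Work on this event. Use the coordinates $y_{bk}=\log(q_{bk}/q_{11})$ for $(b,k)\ne(1,1)$, which are an invertible linear function of $\theta$.

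*Denominator.* Consider the box

$$|y_{b1}|\le n^{-1/2},\qquad y_{b2},y_{b3}\in[-\log n-1,-\log n],\qquad\Big|y_{b4}-\log\frac h{1/m-h}\Big|\le\frac{n^{-1/4}}{\log n}.$$

The prior density on it is at least $(\log n)^{-O(1)}$, so its mass is at least $n^{-(m-1)/2-m/4-o(1)}$. For $q$ in the box and $C\in\mathcal C(x_0)$, the first two entries of each block of $Cq$ are $\frac1{2m}-\frac h2+O(\sqrt{x_0/n})$. The last two are $\frac h2+o(\sqrt{h/n})$. A second-order expansion gives

$$n\,\mathrm{KL}(\hat r\|Cq)=(1+o(1))\,\frac{nm^2h^2}2=\Big(\frac m{16}+o(1)\Big)\log n.$$

Hence $Z\ge n^{-(m-1)/2-5m/16-o(1)}$.

*Numerator.* Because this bound is polynomial, (2) lets us restrict to $C\in\mathcal C(\log^2n)$ and $n\,\mathrm{KL}(\hat r\|Cq)\le\log^2n$. The latter implies $|\sqrt{(Cq)_j}-\sqrt{\hat r_j}|\le\log n/\sqrt n$. Put $\zeta=n^{-1/4}\log n$. If $\|q-q_0\|_1\le mh/4$, then $y_{b1}=O(h)$, and the last two rows of each block give

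$$e^{y_{b2}}+e^{y_{b4}}=mh(1+O(\zeta)),\qquad e^{y_{b3}}+e^{y_{b4}}=mh(1+O(\zeta)).$$

In every block, the larger of $y_{b2}$ and $y_{b4}$ is therefore confined to an interval of length $O(\zeta)$, given the smaller. In at least $m/2$ blocks we have $q_{b2},q_{b3}\ge h/2$. In those blocks both $y_{b2}$ and $y_{b3}$ are so confined, given $y_{b4}$.

There are boundedly many patterns of confined coordinates. Given $\tau_q$ and the other coordinates, any $d$ confined coordinates have a Gaussian density bounded by $O(\tau_q^{d/2})$, which has finite prior mean. So the relevant values of $q$ have prior mass

$$O(h^{m-1}\zeta^{3m/2})=n^{-(m-1)/2-3m/8+o(1)}.$$

Dividing by $Z$ leaves $n^{-m/16+o(1)}\to0$. ∎

### Proof of Proposition 4

Let $d$ be the degree and $u=\mathbf 1/K=q_0$. A connected unit-weight graph has $\lambda_2\ge K^{-2}$, so $\Lambda\asymp\log K$. Averaging over signs gives $s\in\{\pm1\}^K$ with $dK\le s^\top Ls\le2dK$. Put

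$$C_0=\tfrac12\big(I+\mathrm{softmax}(s)\mathbf 1^\top\big),\qquad\text{so that}\qquad C_0^{-1}=2I-\mathrm{softmax}(s)\mathbf 1^\top.$$

Then $\sigma\ge1/3$ and $C_{0,ji}\ge c/K$, and both matrices have bounded $\ell_\infty$ operator norm. Modulo constants, $\log C_{0,i}=s+O(\log K)e_i$.

By Chernoff's bound, with probability tending to one, $\hat C_{ji}/C_{0,ji}=1+o(1)$ uniformly in $i,j$. Work on this event. Then $S_{ji}\ge c\log^2K$. Write $x_{ji}=\log(C_{ji}/\hat C_{ji})$ and $T=\sum_is^\top L\phi_i$.

*Step 1: the size of $g$ under $\Pi_S$.* The calculation in Lemma 2(i), in dimension $K(K-1)$, gives prior mass at least $e^{-cK^2\log K}$ to $\{\ell\ge\sup\ell-4\}$. So, outside a set of $\Pi_S$-mass $e^{-K^2}$,

$$\sup\ell-\ell(\Phi)=\sum_{i,j}S_{ji}(e^{x_{ji}}-1-x_{ji})\le cK^2\log K.$$

This forces $\sum|x_{ji}|=o(K^2)$. Since $\|Ls\|_\infty\le2d$, we get $T\ge dK^2/2$. Cauchy–Schwarz then gives $g^2\ge dK^2/8$.

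For an upper bound, note that $\Pi_S$ has density proportional to $g^{-\nu}$ with respect to $\bigotimes_i\mathrm{Dirichlet}(S_{\cdot i})$. Under the latter law, Gamma tail bounds give $\max|x_{ji}|\le1$ with probability at least $1/2$, and then $g^2\le c_1dK^2$. Thus $\Pi_S(g^2>e^2c_1dK^2)\le2e^{-\nu}$. The set

$$\mathcal E=\{T\ge dK^2/2,\ \ dK^2/8\le g^2\le e^2c_1dK^2\}$$

therefore satisfies $\Pi_S(\mathcal E^c)\le e^{-cK^2}$.

*Step 2: the bias.* Translate every column by $-\gamma s$, where $0<\gamma\le1/4$. On $\mathcal E$, $g^2$ decreases by $2\gamma T-\gamma^2Ks^\top Ls\ge\gamma dK^2/2$. So $\log\pi$ increases by at least $3c_2\gamma K^2$, for a universal $c_2>0$. Take $\gamma=c_2K/n$, so that this gain is $3\gamma^2nK$.

If $s^\top(\hat C-C)u\le\gamma$, then by (8) the log-likelihood decreases by at most $\frac32\gamma^2nK$. Now (7) gives

$$\Pi_S\big(s^\top(\hat C-C)u\le\gamma\big)\le e^{-\gamma^2nK}+\Pi_S(\mathcal E^c)\le e^{-cK^2/\log^2K}.\tag{12}$$

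*Step 3: the normalizing constant.* Fix a small universal $\eta>0$ and let $\Phi\in\mathcal E$. Suppose the largest entry $x_{ji}$ of some column $x_i$ exceeds $2\eta$. At that entry $(Lx_i)_j\ge0$, so $(L\phi_i)_j\ge-cd\log K$. Lowering $\Phi_{ji}$ by $\eta$ therefore increases $g^2$ by at most $cd\log K$, and decreases $\log\pi$ by at most $c\log K$. By the equality in (8), it increases $\ell$ by at least $S_{ji}(e^{2\eta}-e^\eta-\eta)\ge S_{ji}\eta^2$.

If the smallest entry is below $-2\eta$, raising it by $\eta$ has the same bound on the prior cost. It increases $\ell$ by at least $S_{ji}(\eta-e^{-\eta}+e^{-2\eta})\ge S_{ji}\eta^2/2$. Applying (7) to these $2K^2$ translations gives

$$\Pi_S(\max|x_{ji}|>2\eta)\le2K^2e^{-c\eta^2\log^2K}+\Pi_S(\mathcal E^c)\to0.$$

When $\max|x_{ji}|\le2\eta$, we have $\|C-C_0\|_{\infty\to\infty}\le c\eta$. For small $\eta$, the vector $C^{-1}r_0=u+C^{-1}(C_0-C)u$ then lies in $\Delta$. Lemma 2(i) and the bound on $F(r_0)$ in Proposition 1 give $Z\ge e^{-cK\log K}$ with probability tending to one.

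*Step 4: conclusion.* By (2), (12) and Pinsker's inequality, the posterior concentrates on the set where

$$s^\top(\hat C-C)u>\gamma\qquad\text{and}\qquad\|Cq-r_0\|_1\le c\sqrt{\log K/n}=o(\gamma).$$

Also $s^\top(\hat C-C_0)u=O_{P_0}((Kn)^{-1/2})$, which is negligible compared with $\gamma$. With probability tending to one, on that set,

$$\|q-u\|_1\ge\|Cq-Cu\|_1\ge s^\top(C_0-C)u-\|Cq-r_0\|_1\ge\gamma/2.$$

Since $\gamma\asymp1/\log^2K$, the proposition follows. ∎
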